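# What Adversarial Balancing Computes with a Logistic Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial balancing reweights a sample by repeatedly training a classifier to tell it from a target sample and raising the weights of the misclassified units. Its theory concerns a classifier that minimizes the 0-1 loss. In practice the classifier is trained on a surrogate loss, while the weights are still updated with the 0-1 loss. We determine what this mismatched procedure does for logistic regression. It can raise the $\mathcal H$-divergence from nearly zero to nearly its maximum. Yet it balances the covariate means in the limit whenever this is possible, at dimension-free rates, even though the classifier may be worse than chance. With a learning rate proportional to the discriminator's gain, and under moment and density conditions, all weights stay within a constant factor of uniform. This gives root-$n$ estimation for linear outcomes without a propensity model. In an example with log-normal tails where these conditions hold, entropy balancing, the covariate balancing propensity score, and the same algorithm with log-loss updates all fail to converge at any polynomial rate.

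## 1 Introduction

Individuals who receive a treatment in an observational study usually differ from the population of interest. Weighting methods correct for this by making the treated sample resemble a sample from that population. Two things govern the resulting error: which functions of the covariates are balanced, and how uneven the weights are.

Ozery-Flato et al. (2018) proposed computing such weights through a game. A discriminator is trained to separate the two samples, and an exponentiated gradient step increases the weight of each source unit that it misclassifies. Their error bound is stated in terms of the $\mathcal H$-divergence, which corresponds to a discriminator that minimizes the 0-1 loss. For linear classifiers that minimization is NP-hard, even approximately (Guruswami & Raghavendra, 2009). Their experiments use standard classifiers instead, on the working assumption that these behave like the 0-1 minimizer, and keep the 0-1 loss in the update. The variant with logistic regression, called ADV-LR, outperformed entropy balancing and the covariate balancing propensity score (CBPS) on two benchmarks.

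In ADV-LR the two players use different losses, so the update need not be a gradient step for either loss. We ask what this algorithm computes. We show that the working assumption can fail badly, and that the algorithm has guarantees of a different kind. It converges to exact balance of the means if and only if some weights balance them (Theorems 1 and 2). With a suitable learning rate it keeps the weights bounded, although it contains no cap or penalty on them (Theorem 3). The mismatch is essential for this last property: updating with the loss on which the classifier was trained destroys it (Theorem 4).

## 2 Problem setup

We observe a source sample $S=\{x_i\}_{i=1}^n$ from a distribution $\mathcal D_S$ on $\mathbb R^d$ and a target sample $T=\{x_i\}_{i=n+1}^{n+n'}$ from $\mathcal D_T$. The source units received the treatment of interest and have outcomes $y_i=f_Y(x_i)+e_i$. Given all the covariates, the $e_i$ are independent and centered, with variances bounded by a constant. Under ignorability and positivity, the expected potential outcome in the target population is $\mathbb E_{\mathcal D_T}[f_Y(X)]$. We estimate it by
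$$\widehat Y(w)=\sum_{i=1}^n w_iy_i, \tag{1}$$
where $w$ lies in the unit simplex $\Delta$ and is computed without the outcomes. The uniform weights are denoted by $u$.

For a function $g$, we write $w[g]=\sum_{i\le n}w_ig(x_i)$ and let $T[g]$ be its average over the target sample. We abbreviate $T[g]\pm w[g]$ to $(T\pm w)[g]$, and write $w\{\cdot\}$ and $T\{\cdot\}$ for the masses of events. The covariate means are $\mu_w=w[x]$ and $\mu_T=T[x]$. Thus the means can be balanced exactly when $\mu_T\in\operatorname{conv}S$. Finally, $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

## 3 Background on adversarial balancing

Let $\mathcal H$ be the family of indicators of open and closed halfspaces, together with the constants 0 and 1. The intended objective of adversarial balancing with linear classifiers is
$$d_{\mathcal H}(w)=2\max_{h\in\mathcal H}\big|w[h]-T[h]\big|\in[0,2]. \tag{2}$$
The algorithm starts from $w_0=u$. In round $t\ge0$ it trains a classifier $h_t$, with label 1 for $T$ and label 0 for the weighted sample $S$. The 0-1 loss of a source unit is then $h_t(x_i)$, and the update is
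$$w_{t+1,i}\propto w_{t,i}\exp\big(\alpha_th_t(x_i)\big). \tag{3}$$
As in the experiments of Ozery-Flato et al., predictions are made on the training data. Their learning rate is $\alpha_t=2/(t+2)$, which we call the *harmonic rate*.

Define
$$A_t=\sum_{j<t}\alpha_j,\qquad \theta_t=\sum_{j<t}\alpha_jh_j,\qquad Z_t=u[e^{\theta_t}]. \tag{4}$$
Then $nw_{t,i}=e^{\theta_t(x_i)}/Z_t$. The normalizer $Z_t$ is nondecreasing and lies in $[1,e^{A_t}]$. Jensen's inequality gives the usual lower bound of multiplicative weights analysis (Freund & Schapire, 1999): for every $v\in\Delta$,
$$\ln Z_t\ge\sum_{j<t}\alpha_j\,v[h_j]-\mathrm{KL}(v\|u). \tag{5}$$

## 4 Balancing against a logistic discriminator

The usual analysis continues from Equation 5 by assuming that $h_t$ is better than chance, that is, $T[h_t]>w_t[h_t]$. Logistic regression does not guarantee this (Section 7). In this section we find a substitute: the mistakes of the classifier on the source sample reduce its gain in log-likelihood.

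### 4.1 The discriminator's gain

We write the predicted probability of the target label as $(1+\tanh s(x))/2$, where $s(x)=b+\beta\cdot x$ is half the log-odds. Logistic regression with equal class importance and ridge parameter $\lambda\ge0$ maximizes
$$\begin{aligned}\Gamma(w,s)&=T[\ln(1+\tanh s)]+w[\ln(1-\tanh s)]-\lambda|\beta|^2\\&=(T-w)[s]-(T+w)[\ln\cosh s]-\lambda|\beta|^2.\end{aligned}\tag{6}$$
We call $G(w)=\sup_s\Gamma(w,s)\in[0,2\ln2]$ the *gain*. ADV-LR is Equation 3 with $h_t=\mathbb 1[s_t>0]$, where $s_t$ maximizes $\Gamma(w_t,\cdot)$. We write $G_t=G(w_t)$. Besides the harmonic rate we consider the *proportional rate* $\alpha_t=G_t/20$, which is read off the training objective.

A maximizer always exists when $\lambda>0$. When $\lambda=0$ we assume that $\mu_T$ is interior to $\operatorname{conv}S$. Then no nonzero affine function is nonpositive on $S$ and nonnegative on $T$, so a maximizer exists for all positive weights.

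The gain is zero if $\mu_w=\mu_T$. Conversely, taking $b=0$, using $\ln\cosh s\le s^2/2$ and optimizing over $\beta$ gives
$$|\mu_T-\mu_w|^2\le\big(4\lambda+2(T+w)[|x|^2]\big)\,G(w). \tag{7}$$

In the rest of this section $w$ is positive, $s$ is a maximizer, $G=G(w)$, $\tau=\tanh s$ and $\gamma=T[\tau]$.

**Lemma 1.**

1. $w[\tau]=-\gamma$ and $G\le2\gamma$.
2. $s(\mu_T)\ge\lambda|\beta|^2$. If $G>0$, then $s(\mu_w)<0<s(\mu_T)$.
3. $\frac12(T+w)[\tau^2]\le G-\lambda|\beta|^2\le(T+w)[\tau^2]$.
4. $|G-\gamma|\le(T+w)[|s|^3]$.

*Proof.* The optimality conditions for $b$ and $\beta$ are
$$(T+w)[\tau]=0,\qquad \mu_T-\mu_w=(T+w)[\tau x]+2\lambda\beta. \tag{8}$$
The first, together with $\ln(1+y)\le y$, gives part 1. The two conditions also imply
$$(T-w)[s]=(T+w)[s\tau]+2\lambda|\beta|^2,\qquad (T+w)[s]=(T+w)[s-\tau].$$
Adding and subtracting these identities yields
$$2s(\mu_T)=(T+w)[\psi(s)]+2\lambda|\beta|^2,\qquad -2s(\mu_w)=(T+w)[\psi(-s)]+2\lambda|\beta|^2,$$
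where
$$\psi(y)=y-\tanh y+y\tanh y=\tfrac12(1+\tanh y)(e^{-2y}-1+2y).$$
This function is positive for $y\ne0$. If $G>0$, then $s$ is nonzero at some sample point, and part 2 follows.

Substituting the formula for $(T-w)[s]$ into Equation 6 gives
$$G=(T+w)[s\tau-\ln\cosh s]+\lambda|\beta|^2.$$
Since $s\tau-\ln\cosh s=\sum_{k\ge1}\tau^{2k}/(2k(2k-1))$ lies between $\tau^2/2$ and $\tau^2$, part 3 follows. Adding this expression for $G$ to Equation 6 gives
$$2(G-\gamma)=(T-w)[s-\tau]+(T+w)[s\tau-2\ln\cosh s].$$
The functions $y-\tanh y$ and $y\tanh y-2\ln\cosh y$ vanish at 0 together with their first derivatives, and their second derivatives are bounded in absolute value by $2|y|$. Both functions are therefore bounded in absolute value by $|y|^3/3$, which proves part 4. ∎

Part 2 says that logistic regression separates the two class means, however poorly it classifies the units. By part 3, if $G_t=0$ then $s_t$ vanishes on both samples and the weights never change again.

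### 4.2 One round of reweighting

Let $h=\mathbb 1[s>0]$, and let $p=w[h]$ be the misclassified source mass. For a learning rate $\alpha$, put
$$z=1+p(e^\alpha-1),\qquad a=(e^\alpha-1)/z.$$
One round multiplies the normalizer by $z$ and produces the weights $w'_i=r(x_i)w_i$, where $r=1+a(h-p)$. For $\alpha\le1$ we have $|a-\alpha|\le\alpha^2$, because $1-e^{-\alpha}\le a\le e^\alpha-1$.

**Lemma 2.** If $0\le\alpha\le1/4$, then
$$G(w')\le G-a\Big((1-p)\,w[\tau_+]+p\,w[\ln(1+\tau_-)]\Big)+a^2p(1-p). \tag{9}$$
In particular,
$$G(w')\le G-ap\,(G/3-a). \tag{10}$$

*Proof.* The function $F(s)=T[\ln(1+\tanh s)]-\lambda|\beta|^2$ is concave. By optimality, its derivative at $s$ in an affine direction $g$ equals $w[(1+\tau)g]$. Hence $F(s')\le F(s)+w[(1+\tau)(s'-s)]$ for every affine $s'$. It follows that
$$\Gamma(w',s')\le G+w[\Phi(r)-\Phi(1)],$$
where, at each source point,
$$\Phi(\rho)=\sup_{y\in\mathbb R}\big(\rho\ln(1-\tanh y)+(1+\tau)y\big).$$
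Here we used that for $\rho>(1+\tau)/2$ the supremum is attained at $1+\tanh y=(1+\tau)/\rho$, which is $y=s$ when $\rho=1$. In this range
$$\Phi'(\rho)=\ln\Big(2-\frac{1+\tau}{\rho}\Big).$$

If $\tau>0$, then $r=1+a(1-p)$. For $\rho\ge1$ we have $\Phi'(\rho)\le1-(1+\tau)/\rho\le-\tau+2(\rho-1)$. Integration gives
$$\Phi(r)-\Phi(1)\le-a(1-p)\tau+a^2(1-p)^2.$$

If $\tau\le0$, then $r=1-ap=1/z\ge3/4$. For $\rho\in[3/4,1]$ we have
$$2-\frac{1+\tau}{\rho}\ge(1-\tau)\Big(2-\frac1\rho\Big),\qquad \ln\Big(2-\frac1\rho\Big)\ge\frac{\rho-1}{2\rho-1}\ge-2(1-\rho).$$
Integration gives
$$\Phi(r)-\Phi(1)\le-ap\ln(1+\tau_-)+a^2p^2.$$

The two cases have masses $p$ and $1-p$, and averaging proves Equation 9. Since $\ln(1+y)\ge y\ln2$ on $[0,1]$, Lemma 1(1) gives $w[\ln(1+\tau_-)]\ge\gamma\ln2\ge G/3$. This proves Equation 10. ∎

The mass $p$ controls both the decrease of the gain and the growth of the normalizer. Combining the two gives a potential function.

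**Lemma 3.**

1. If $\alpha_t\le\bar\alpha\le1/4$ for all $t\ge t_0$, then $(G_t-4\bar\alpha)_+Z_t^{1/4}$ is nonincreasing for $t\ge t_0$.
2. With the proportional rate, $G_tZ_t^{1/4}$ is nonincreasing. In particular $G_t$ is nonincreasing and $G_t\le2Z_t^{-1/4}$.

*Proof.* We have $ap=1-1/z\ge e^{-\alpha}\ln z$. In the first case $a\le4\bar\alpha/3$, so Equation 10 gives
$$G(w')-4\bar\alpha\le(1-ap/3)(G-4\bar\alpha).$$
Moreover $0\le1-ap/3\le z^{-1/4}$, because $e^{-1/4}/3>1/4$.

In the second case $\alpha<0.07$ and $a\le G/18$. Thus $G(w')\le(1-\frac5{18}ap)G\le z^{-1/4}G$, because $\frac5{18}e^{-0.07}>1/4$. ∎

## 5 Theoretical results

We first identify what ADV-LR balances. We then bound its weights and compare it with other methods that use the same features.

### 5.1 Convergence to mean balance

The results of this subsection hold for arbitrary fixed samples.

**Theorem 1.** Use the proportional rate, or any nonnegative rates with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.

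1. $\mu_{w_t}\to\mu_T$ if and only if $\mu_T\in\operatorname{conv}S$.
2. $\limsup_tG_t\le\min_{v\in\Delta}d_{\mathcal H}(v)$.
3. If $\lambda>0$ and all $|x_i|\le K$, then
$$\limsup_t|\mu_{w_t}-\mu_T|\le2(1+K^2/\lambda)\min_{v\in\Delta}|\mu_v-\mu_T|.$$

*Proof.* If $G_t\to0$, all three claims follow from Equation 7. Suppose not. Then $\sum_t\alpha_t=\infty$ under either choice of rates, and $Z_t$ is bounded by Lemma 3. Each $\theta_t(x_i)$, $i\le n$, therefore has a finite limit, and $w_t$ converges to a positive vector. The convex function $G$ is continuous there, so $G_t$ has a positive limit.

Since $\sum_t\alpha_t\sum_{i\le n}h_t(x_i)<\infty$, there are infinitely many rounds in which $s_t\le0$ on all of $S$. As $w_t$ and $G_t$ converge, it suffices to examine such a round. Fix $v\in\Delta$.

By Lemma 1(2), $s(\mu_v)\le0<s(\mu_T)$. Thus $\mu_T\notin\operatorname{conv}S$, and both sides of claim 1 are false. Since $\tau\le h$ and $v[h]=0$, we have $G\le2\gamma\le2T[h]\le d_{\mathcal H}(v)$, which is claim 2.

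For claim 3, note that $\lambda|\beta|^2\le s(\mu_T)\le\beta\cdot(\mu_T-\mu_v)$, so $|\beta|\le|\mu_T-\mu_v|/\lambda$. Under the probability measure $(T+w)/2$, the function $\tau$ is centered. Its standard deviation is at most that of $s$, which is at most $K|\beta|$. Equation 8 now gives $|\mu_T-\mu_w|\le2(K^2+\lambda)|\beta|$. ∎

On a finite sample, kernel logistic regression is linear in a finite-dimensional feature space, in which $|\mu_w-\mu_T|$ is the maximum mean discrepancy. Claim 3 therefore compares the kernel version of the algorithm with optimal kernel mean matching.

Let $\delta$ be the Tukey depth of $\mu_T$ in $S$, that is, the smallest fraction of source units in a closed halfspace containing $\mu_T$.

**Theorem 2.** Let $0<\varepsilon<1$ and $v\in\Delta$.

1. With the proportional rate, $G_t\le\varepsilon$ for $t\ge80\ln(2/\varepsilon)/(\delta\varepsilon)$.
2. With the proportional rate, $G_t\le d_{\mathcal H}(v)+\varepsilon$ for $t\ge40\big(\mathrm{KL}(v\|u)+4\ln(2/\varepsilon)\big)/\varepsilon^2$.
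3. With the harmonic rate, $G_t\le Ct^{-\delta/3}$ for $t\ge1$, where $C$ is an absolute constant.

*Proof.* We may assume $G_j>0$ for all $j\le t$. Then $h_j(\mu_T)=1$ by Lemma 1(2), so $u[h_j]\ge\delta$. Equation 5 gives $\ln Z_t\ge\delta A_t$.

With the proportional rate, $G_t>\varepsilon$ implies $\ln Z_t<4\ln(2/\varepsilon)$ and $A_t\ge t\varepsilon/20$. This proves claim 1. If $G_t>d_{\mathcal H}(v)+\varepsilon$, then for every $j<t$,
$$v[h_j]\ge T[h_j]-\tfrac12d_{\mathcal H}(v)\ge\tfrac12\big(G_j-d_{\mathcal H}(v)\big)>\varepsilon/2.$$
Equation 5 gives $\ln Z_t\ge t\varepsilon^2/40-\mathrm{KL}(v\|u)$, which proves claim 2.

For claim 3 we may assume $t\ge10$. The harmonic rate satisfies $2\ln(t/2)\le A_t\le2\ln(t+1)$. Apply Lemma 3(1) with $t_0=6+\lceil t^{\delta/3}\rceil\le t$ and $\bar\alpha=2/(t_0+2)$:
$$G_t\le\frac8{t_0}+2\Big(\frac{Z_{t_0}}{Z_t}\Big)^{1/4}\le\frac8{t_0}+2(t_0+1)^{1/2}(t/2)^{-\delta/2}\le Ct^{-\delta/3}.\qquad∎$$

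### 5.2 Bounds for the weights and the estimation error

We now fix the two distributions and let $n,n'\to\infty$. The samples may depend on each other, as they do when $S\subset T$. The ridge parameter may vary with the sample size within a fixed interval $[0,\lambda_0]$.

**Assumption 1.** Each sample is i.i.d. The distribution $\mathcal D_T$ has a finite third moment and a nonsingular covariance matrix. The distribution $\mathcal D_S$ has a finite moment of order 20, and has a density that is bounded away from zero on some ball centered at $m=\mathbb E_{\mathcal D_T}[X]$.

The assumption allows log-normal tails and imposes no model on the density ratio.

**Theorem 3.** Under Assumption 1 there is a constant $\Lambda$, depending only on $\mathcal D_S$, $\mathcal D_T$ and $\lambda_0$, such that with probability tending to one ADV-LR with the proportional rate satisfies
$$\sum_{t=0}^\infty\alpha_t\le\Lambda.$$
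On this event, for all $t\geq0$ and $i\le n$,
$$e^{-\Lambda}\le nw_{t,i}\le e^{\Lambda},\qquad G_t\le\frac{20\Lambda}{t+1},$$
and $w_t$ converges to weights that balance the means exactly.

*Proof.* The proof is given in the appendix. ∎

The main idea is that a halfspace containing the target mean also contains one of any two points placed symmetrically about that mean. Consequently, in every direction, a mass of order $e^{A_t/2}/Z_t$ stays away from the decision boundary. A sharper form of Lemma 3 shows that the remaining imbalance $\sqrt{G_t}$ becomes small compared with this mass as soon as large weights are possible. The imbalance is then removed within a bounded total step length.

**Corollary 1.** In the setting of Theorem 3, suppose that $f_Y$ is affine. For any numbers of rounds $t=t_n\ge n$,
$$\widehat Y(w_t)-\mathbb E_{\mathcal D_T}[f_Y(X)]=O_P\big(n^{-1/2}+n'^{-1/2}\big).$$

*Proof.* The error equals
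$$\sum_iw_{t,i}e_i+\big(f_Y(\mu_{w_t})-f_Y(\mu_T)\big)+\big(f_Y(\mu_T)-f_Y(m)\big).$$
On the event of Theorem 3, the first term has conditional variance $O(e^\Lambda/n)$. The second is $O_P(t^{-1/2})$ by Equation 7, since $w_t[|x|^2]\le e^\Lambda u[|x|^2]$. The third is $O_P(n'^{-1/2})$. ∎

### 5.3 A lower bound for log-convex weights

Call $w$ *log-convex* if $\ln w_i=\varphi(x_i)$ for a convex function $\varphi$ on $\operatorname{conv}S$. When run on the features $x$, the following methods return log-convex weights:

- Entropy balancing, for which $\varphi$ is affine.
- Normalized inverse propensity weighting with a logistic model, including CBPS. The weights are proportional to $e^g$ or $1+e^g$ with $g$ affine.
- Adversarial balancing with a logistic discriminator and *log-loss* updates, for any learning rates and stopping rule. Up to a constant, $\varphi=\sum_t\alpha_t\ln(1+e^{2s_t})$.

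Let $\mathcal D_S$ be the law of $\sinh\xi$, where $\xi$ is standard normal. Let $\mathcal D_T$ have density $1+\frac12\operatorname{sign}x$ with respect to $\mathcal D_S$. Take $f_Y(x)=x$ and standard normal noise. The quantity to be estimated is $m=\frac12\mathbb E|\sinh\xi|>0$. The density ratio lies in $[\frac12,\frac32]$, all moments are finite, and Corollary 1 applies.

**Theorem 4.** In this example, every outcome-free method that returns log-convex weights $w$ satisfies
$$\Pr\big(|\widehat Y(w)-m|\le n^{-\varepsilon}\big)\to0\qquad\text{for every }\varepsilon>0.$$

*Proof.* We may assume $\varepsilon<1$. Put $L=\exp\sqrt{2\ln n}$, $\ell=L/\ln^2n$ and $I=[-\ell,\ell]$. The maximum of $n$ standard normals is $\sqrt{2\ln n}+o_P(1)$. Hence, with probability tending to one,
$$[-L/3,L/3]\subset\operatorname{conv}S\subset[-L,L].$$
The expected number of source points outside $I$ is at most $2n\exp(-\frac12\ln^2\ell)=n^{o(1)}$. With probability tending to one we therefore also have
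$$\sum_{i\le n:\,x_i\notin I}(1+|x_i|)\le n^{\varepsilon/4},\qquad |\mu_u|\le m/4,\qquad u[|x|]\le3m.$$
We work on these events.

Suppose that $w$ is log-convex and $\|w\|_2\le n^{-\varepsilon/2}$. The points outside $I$ then contribute $o(1)$ to the mass and the mean of both $w$ and $u$. The function $D=-\varphi$ is concave and nonnegative at the sample points, so it is nonnegative on $[-L/3,L/3]$.

For $x,y\in I$, the point $y$ is a convex combination of $x$ and an endpoint of $[-L/3,L/3]$. The coefficient of the endpoint is at most $\rho_n=2\ell/(L/3-\ell)=O(\ln^{-2}n)$. Thus $D(y)\ge(1-\rho_n)D(x)$. Some unit in $I$ has weight at least $1/(2n)$, so $\min_ID\le\ln(2n)$. It follows that
$$\max_ID-\min_ID\le\frac{\rho_n}{1-\rho_n}\ln(2n)\to0.$$
Therefore $nw_i=1+o(1)$ uniformly over the units in $I$, and $\mu_w=\mu_u+o(1)\le m/2$ for large $n$.

Given the covariates and the weights, $\widehat Y(w)$ is normal with mean $\mu_w$ and variance $\|w\|_2^2$. In the case just considered, the conditional probability of the event in the theorem is $O(n^{-\varepsilon})$ by Chebyshev's inequality. If instead $\|w\|_2>n^{-\varepsilon/2}$, bounding the normal density shows that it is at most $n^{-\varepsilon/2}$. ∎

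ADV-LR escapes this lower bound with the harmonic rate as well. Take $n'=n$ and stop at $t=\lceil n^{1/4}\rceil$. Then $\|w_t\|_2^2\le\max_iw_{t,i}\le(t+1)^2/n$. With probability tending to one, $\delta$ is bounded away from zero and $\max_i|x_i|=n^{o(1)}$. Theorem 2(3) and Equation 7 give an error of $O_P(n^{-c})$ for some $c>0$.

## 6 Related work

The error bound of Ozery-Flato et al. (2018) applies to any given weights and makes no claim about which weights the iteration reaches. Kallus (2018) introduced the logistic gain, up to normalization, as a balance criterion, and compared it with integral probability metrics. Equation 7 is a comparison of that kind. Kallus (2018) and Kong et al. (2023) optimize a single objective shared by both players. The dual form of the logistic discriminator, which underlies the function $\Phi$ in Lemma 2, was used for distribution alignment by Usman et al. (2017). We know of no earlier convergence result for the mismatched iteration.

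The closest guarantees concern multiplicative updates driven by a classifier. The analyses of Freund & Schapire (1999) and Trevisan et al. (2009) need the function used in the update to have an advantage. In boosted density estimation, Grover & Ermon (2018) assume an ideal discriminator, and Cranko & Nock (2019) replace this by a weak learning assumption on a bounded real-valued score. Paik et al. (2025) analyze early-stopped exponentiated gradient with exact gradients. Theorems 1 and 2 need no weak learning assumption or bound on the score, and the update sees only hard labels. Charging progress to mistakes is an idea that goes back to the perceptron (Novikoff, 1962).

Entropy balancing (Hainmueller, 2012) and CBPS (Imai & Ratkovic, 2014) target the means by design, as does kernel mean matching in a feature space (Huang et al., 2007). Zhao & Percival (2017) show that entropy balancing is consistent if either the outcome or the log-odds of treatment is linear, and derive its root-$n$ limit in the second case. Theorem 4 shows that the first case carries no polynomial rate, even with a bounded density ratio and all moments finite. Schennach (2007) found a related loss of root-$n$ convergence for misspecified empirical likelihood.

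Stable weights can also be obtained by explicit range restrictions (Deville & Särndal, 1992) or by controlling their variance (Zubizarreta, 2015; Hirshberg & Wager, 2021). Theorem 4 does not apply to those methods. Theorem 3 shows that ADV-LR obtains two-sided bounds on its weights without having them imposed.

## 7 Examples

Three one-dimensional examples mark the limits of the positive results.

### 7.1 The $\mathcal H$-divergence can approach its maximum

**Proposition 1.** For every integer $k\ge3$ there are samples with $\min_vd_{\mathcal H}(v)=0$ and $d_{\mathcal H}(u)\le2/k$ on which ADV-LR satisfies
$$\lim_td_{\mathcal H}(w_t)\ge2-6/k,$$
for every $\lambda\ge0$ and for both the harmonic and the proportional rate.

*Proof.* Let $T$ have $k-1$ units at 0 and one at $k-1$, so that $\mu_T=1-1/k$. Let $S$ have $k^4-k^3$ units at 0, $k^3-1$ units at 1, and one at $k-1$. Both samples put mass $1-1/k$ at 0, and some weights on $S$ reproduce $T$. This gives the first two claims.

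Let $\pi_t=w_t\{x=0\}$. We show by induction that the nonzero units have equal weights and that $\pi_t\ge1/(3k)$. Under this hypothesis,
$$\mu_{w_t}=(1-\pi_t)\Big(1+\frac{k-2}{k^3}\Big)\in(0,1).$$
If the two means are equal, nothing changes. Otherwise Lemma 1(2) places the decision boundary strictly between them, and hence in $(0,1)$. If $\mu_{w_t}>\mu_T$, only the units at 0 are misclassified, and $\pi_t$ increases. If $\mu_{w_t}<\mu_T$, then $\pi_t>1/k$ and exactly the nonzero units are misclassified, so $\pi_{t+1}\ge\pi_t/e>1/(3k)$. This completes the induction.

By Theorem 1 the means converge, so $\pi_t$ tends to a limit of at most $2/k$. The classifier $\mathbb 1[x>0]$ gives the stated bound. ∎

For the outcome $f_Y=\mathbb 1[x>0]\in\mathcal H$, the unweighted source average equals the target average $1/k$. The weighted average tends to at least $1-2/k$. In every round with $\mu_{w_t}<\mu_T$ and $\pi_t<1-1/k$, the fitted classifier is worse than chance.

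### 7.2 ADV-LR is not doubly robust

Let $\mathcal D_S=N(0,1)$ and $\mathcal D_T=N(1,1)$, so that the logistic model is correct, and let $f_Y=\mathbb 1[x>c]$. With the proportional rate, Theorem 3 gives $w_t[f_Y]\le e^\Lambda\mathcal D_S(X>c)+o_P(1)$, uniformly in $t$. For a large fixed $c$, this limiting bound is less than half of $\mathcal D_T(X>c)$. Thus ADV-LR is inconsistent here, whereas inverse propensity weighting with the same classifier is consistent.

### 7.3 The hinge loss can stall

Let $S$ have nine units at $-4$ and one at $-1$. Let $T$ have nine units at $4$ and one at $-56$. Then $\mu_T=-2$ is interior to $\operatorname{conv}S$, while $\mu_u=-3.7$.

The affine score $f(x)=x/4$ minimizes $T[(1-f)_+]+u[(1+f)_+]$. Indeed, the subgradient vanishes when each group at $\pm4$ receives total multiplier $11/16$. This value is interior to the allowed range $[0,9/10]$, so complementary slackness forces every minimizer to satisfy $f(\pm4)=\pm1$. No source unit is misclassified, and the weights never move. Theorem 1 therefore does not extend to all convex surrogates.

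## 8 Discussion

With a logistic discriminator, adversarial balancing is a method for matching the means of the discriminator's features. It protects against outcomes that are linear in those features. It gives no general protection against combinations of halfspace indicators, the class suggested by the $\mathcal H$-divergence. The features should therefore be chosen with the outcome in mind.

A 0-1 update treats a distant misclassified unit in the same way as a nearby one. This is why a bounded total step length gives bounded weights, and also why the weights then cannot follow an unbounded density ratio. The benchmark of Kang & Schafer (2007) includes a log-normal covariate, so Theorems 3 and 4 suggest one reason for the good performance reported there. They do not prove that this is the reason, since the outcome in that benchmark is not linear in the transformed covariates.

Our proofs use an exact fit, an unpenalized intercept and training-set predictions. Theorem 3 also requires continuous covariates and the proportional rate. We do not know whether the harmonic rate attains the root-$n$ rate, or whether similar guarantees hold for neural network discriminators, for which the concavity used in Lemma 2 fails.

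## Appendix: Proof of Theorem 3

For an affine function $g(x)=b+\beta\cdot x$, let $\|g\|=(b^2+|\beta|^2)^{1/2}$. With probability tending to one, $\operatorname{conv}S$ contains a fixed ball around $m$ and $\mu_T$ is interior to that ball. The algorithm is then well defined for $\lambda=0$ too. The next lemma contains the rest of the probabilistic input.

**Lemma 4.** There are constants $c_1\in(0,1]$ and $C_1$, and a function $\kappa:(0,1)\to(0,1]$, depending only on the two distributions, with the following property. For every fixed $\eta\in(0,1)$ and $\Lambda>0$, with probability tending to one, every affine $g$ with $\|g\|=1$ satisfies:

1. $u[g^{20}]\le C_1$, $T[|g|^3]\le C_1$ and $T\{|g|\ge c_1\}\ge c_1$.
2. $u\{|g|\le\kappa(\eta)\}\le\eta$.
3. $u\big[e^\theta\,\mathbb 1[|g|\ge c_1]\big]\ge c_1e^{A/2}$ for every finite sum $\theta=\sum_j\alpha_jh_j$ with $\alpha_j\ge0$, $A=\sum_j\alpha_j\le\Lambda$, $h_j\in\mathcal H$ and $h_j(\mu_T)=1$.

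*Proof.* The moment bounds follow from $g(x)^2\le1+|x|^2$ and the law of large numbers. The nonsingular covariance gives a uniform positive lower bound on $T[g^2]$. Hölder's inequality gives
$$T[g^2]\le c_1^2+C_1^{2/3}\,T\{|g|\ge c_1\}^{1/3},$$
which proves part 1 for small $c_1$.

For any distribution $\nu$ with a density, $\sup_{\|g\|=1}\nu\{|g|\le y\}\to0$ as $y\downarrow0$. Otherwise compactness and Fatou's lemma would give a nonzero affine function whose zero set has positive mass. Boolean combinations of a bounded number of halfspaces form a VC class. The uniform law of large numbers holds for their indicators, also after multiplication by a fixed bounded function (van der Vaart & Wellner, 1996). Applying these facts to $\mathcal D_S$ proves part 2.

For part 3, let $\nu$ be uniform on the ball of Assumption 1, and let $q=d\nu/d\mathcal D_S$, which is bounded. Define
$$B_g=\{x:\ |g(x)|\ge c_1\text{ and }|g(2m-x)|\ge c_1\}.$$
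For small $c_1$ we have $\nu(B_g)\ge1/2$ for all $g$. The conditional distribution $\nu(\cdot\mid B_g)$ is symmetric about $m$, and its density and support are bounded uniformly in $g$. It therefore gives mass at least $\frac12-O(|\mu_T-m|)$ to every halfspace containing $\mu_T$.

Let $v\in\Delta$ be proportional to $q(x_i)\mathbb 1[x_i\in B_g]$. By the uniform law of large numbers, with probability tending to one,
$$nv_i\le4\|q\|_\infty\qquad\text{and}\qquad v[h]\ge\tfrac12-\tfrac1\Lambda,$$
simultaneously for all $g$, all $i$, and all $h\in\mathcal H$ with $h(\mu_T)=1$. Jensen's inequality gives
$$4\|q\|_\infty\,u\big[e^\theta\,\mathbb 1[|g|\ge c_1]\big]\ge v[e^\theta]\ge e^{v[\theta]}\ge e^{A/2-1}.$$
Decreasing $c_1$ once more completes the proof. ∎

We work on the event of Lemma 4, for values of $\eta$ and $\Lambda$ to be chosen in Step 4. Below, $c$ and $C$ are positive constants that depend only on $c_1$, $C_1$ and $\lambda_0$. In particular they do not depend on $\eta$ or $\Lambda$.

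Call round $t$ *active* if $A_t\le\Lambda$ and $G_t>0$. The active rounds form an initial segment, and Lemma 1(2) shows that Lemma 4(3) applies to $\theta_t$ in each of them. We drop the index $t$, mark the next round by a prime, and define
$$R=\frac{e^A}{Z},\qquad V=GZ^2e^{-A},\qquad Q=1+\frac{w[\tau_+]}{G}.$$
The quantity $R\ge1$ is nondecreasing, and $nw_i\le R$ for all $i$.

**Step 1: the tails are negligible.** In an active round, Lemma 4(3) gives $Z\ge c_1e^{A/2}$. Together with $G\le2Z^{-1/4}$, this yields
$$G\le Ce^{-A/8},\qquad R\le CZ\le CG^{-4}. \tag{11}$$
Call an active round *late* if $G\le\varepsilon_0$. The constant $\varepsilon_0\le1$ is taken small enough for Equations 12–15 below.

By Lemmas 1(3) and 4(1), $G\ge\frac12c_1\tanh^2(c_1\|s\|)$. Hence $\|s\|\le C\sqrt G\le1$ in late rounds, and $T[|s|^3]\le CG^{3/2}$. Where $|s|\le G^{1/4}$ we have $s^2+|s|^3\le4G^{1/4}|\tau|$. For the remaining source points, Equation 11 gives
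$$w\big[(s^2+|s|^3)\,\mathbb 1[|s|>G^{1/4}]\big]\le2G^{-9/2}R\,u[s^{20}]\le CG^{3/2}.$$
By Lemma 1(4), it follows that
$$E:=|G-\gamma|+w[\tau^2]\le C\big(G^{1/4}w[|\tau|]+G^{3/2}\big).$$
On the other hand, $w[|\tau|]=2w[\tau_+]+\gamma\le2GQ+E$. For small $\varepsilon_0$ these two inequalities imply
$$w[|\tau|]\le4GQ,\qquad E\le CG^{5/4}Q. \tag{12}$$

**Step 2: a sharper potential.** Use $\ln(1+y)\ge y-y^2/2$ and $w[\tau_-]=w[\tau_+]+\gamma$. The expression in large parentheses in Equation 9 is then at least
$$w[\tau_+]+p\gamma-\tfrac12w[\tau^2]\ge G(Q-1+p)-E.$$
Recall that $a\le G/18$ and $|a-\alpha|\le\alpha^2\le\alpha G$. In a late round, Equations 9 and 12 therefore give
$$G'/G\le1-\alpha\big(Q-1+p-\tfrac12(1-p)-CG^{1/4}Q\big).$$
Taking $\varepsilon_0$ so small that $CG^{1/4}\le1/2$, we obtain
$$G'/G\le\exp\Big(-\alpha\big(\tfrac12(Q-1)+p-\tfrac12(1-p)-CG^{1/4}\big)\Big). \tag{13}$$
Since $V'/V=(G'/G)z^2e^{-\alpha}$ and $\ln z\le\alpha p+\alpha^2$, we also have
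$$V'/V\le\exp\Big(-\alpha\big(\tfrac12(Q-1)+\tfrac12(1-p)-CG^{1/4}\big)\Big). \tag{14}$$
For small $\varepsilon_0$, both exponents are at most $-\alpha(Q/2-2)$. Thus
$$Q\ge8\quad\Longrightarrow\quad\max(G'/G,\ V'/V)\le e^{-\alpha Q/4}. \tag{15}$$
The constant $\varepsilon_0$ is now fixed.

Since $\ln z\ge\alpha p$, we have $R'/R\le e^{\alpha(1-p)}$. By Equation 14, a late round multiplies $V\sqrt R$ by at most $\exp(C\alpha G^{1/4})$. By Equation 11, the sum over active rounds satisfies
$$\sum_t\alpha_tG_t^{1/4}\le C\sum_t\alpha_te^{-A_t/32}\le C.$$
In the first late round $A\le C$, because the preceding round, if there is one, has $G>\varepsilon_0$. Hence $V\sqrt R\le C$ in that round, and in every late round
$$V\le CR^{-1/2}. \tag{16}$$

**Step 3: lower bounds on $Q$.** In a late round, Lemma 1(3) and Equation 12 give
$$G\le C\|s\|^2+CG^{5/4}Q.$$
So either $Q\ge cG^{-1/4}$ or $\|s\|\ge c\sqrt G$. In the second case put $g=s/\|s\|$. For every $y\in(0,1]$,
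$$4GQ\ge w[|\tau|]\ge c\,y\sqrt G\;w\{|g|\ge y\}.$$
For $y=c_1$, Lemma 4(3) bounds the last mass below by $c_1e^{A/2}/Z$, so $Q\ge cV^{-1/2}$. For $y=\kappa(\eta)$, Lemma 4(2) bounds it below by $1-R\eta$, so $Q\ge c\kappa(\eta)G^{-1/2}$ whenever $R\le1/(2\eta)$. In both cases, for a constant $c_2\le1$,
$$Q\ge c_2\min(G^{-1/4},V^{-1/2}), \tag{17}$$
$$Q\ge c_2\kappa(\eta)G^{-1/4}\qquad\text{if }R\le1/(2\eta). \tag{18}$$

**Step 4: summing the learning rates.** Let $N$ stand for either $G$ or $G+V$. Suppose that $Q\ge\zeta N^{-1/4}\ge8$ throughout a block of consecutive late rounds, for some $\zeta\in(0,1]$. Then $\alpha\le N\le1$. Equation 15 and the inequality $e^{-y}\le1-y/2$ on $[0,1]$ give
$$N'^{\,1/4}\le N^{1/4}\exp\big(-\alpha\zeta N^{-1/4}/16\big)\le N^{1/4}-\alpha\zeta/32.$$
The learning rates in the block therefore sum to at most $32/\zeta$.

By Equations 11 and 16, $G+V\le CR^{-1/4}$ in late rounds. Fix $\eta$ so small that $R>1/(2\eta)$ implies $G+V\le(c_2/8)^4$ in such rounds. Put $\varepsilon_1=\min\big(\varepsilon_0,(c_2\kappa(\eta)/8)^4\big)$. Every active round belongs to one of the following three sets. Each set consists of consecutive rounds, because $G$ and $R$ are monotone.

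- *Active rounds with $G>\varepsilon_1$.* By Equation 11, their rates sum to at most $1+8\ln(C/\varepsilon_1)$.
- *Active rounds with $G\le\varepsilon_1$ and $R\le1/(2\eta)$.* By Equation 18, the block estimate applies with $N=G$ and $\zeta=c_2\kappa(\eta)$.
- *Late rounds with $R>1/(2\eta)$.* By Equation 17, it applies with $N=G+V$ and $\zeta=c_2$.

The rates of all active rounds thus sum to at most
$$\Lambda_0=1+8\ln(C/\varepsilon_1)+\frac{32}{c_2\kappa(\eta)}+\frac{32}{c_2}.$$
This number does not depend on $\Lambda$, so we may take $\Lambda=\Lambda_0$. If there is a first inactive round $t$, then $A_t\le\Lambda$. Hence $G_t=0$, and all further rates vanish. In every case $\sum_t\alpha_t\le\Lambda$.

It follows that $\theta_t$ converges, with $0\le\theta_t\le\Lambda$ and $1\le Z_t\le e^\Lambda$. This proves the convergence of the weights and the bounds on them. Since $G_t$ is nonincreasing and $\sum_tG_t\le20\Lambda$, we have $G_t\le20\Lambda/(t+1)$. Equation 7 shows that the limiting weights balance the means. ∎

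## References

Cranko, Z. and Nock, R. Boosted density estimation remastered. *ICML*, 2019. arXiv:1803.08178.

Deville, J.-C. and Särndal, C.-E. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 1992.

Freund, Y. and Schapire, R. E. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

Grover, A. and Ermon, S. Boosted generative models. *AAAI*, 2018.

Guruswami, V. and Raghavendra, P. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39, 2009.

Hainmueller, J. Entropy balancing for causal effects. *Political Analysis*, 20, 2012.

Hirshberg, D. A. and Wager, S. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

Huang, J., Smola, A., Gretton, A., Borgwardt, K., and Schölkopf, B. Correcting sample selection bias by unlabeled data. *Advances in Neural Information Processing Systems 19*, 2007.

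Imai, K. and Ratkovic, M. Covariate balancing propensity score. *Journal of the Royal Statistical Society B*, 76, 2014.

Kallus, N. DeepMatch: Balancing deep covariate representations for causal inference using adversarial training. arXiv:1802.05664, 2018.

Kang, J. D. Y. and Schafer, J. L. Demystifying double robustness. *Statistical Science*, 22, 2007.

Kong, I., Park, Y., Jung, J., Lee, K., and Kim, Y. Covariate balancing using the integral probability metric for causal inference. arXiv:2305.13715, 2023.

Novikoff, A. B. J. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

Ozery-Flato, M., Thodoroff, P., Ninio, M., Rosen-Zvi, M., and El-Hay, T. Adversarial balancing for causal inference. arXiv:1810.07406, 2018.

Paik, S., Zhou, K., Telgarsky, M., and Tibshirani, R. J. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.

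Schennach, S. M. Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics*, 35, 2007.

Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conference on Computational Complexity*, 2009.

Usman, B., Saenko, K., and Kulis, B. Stable distribution alignment using the dual of the adversarial distance. arXiv:1707.04046, 2017.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Zhao, Q. and Percival, D. Entropy balancing is doubly robust. *Journal of Causal Inference*, 5, 2017. arXiv:1501.03571.

Zubizarreta, J. R. Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110, 2015.
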